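# Minimum-Energy Broadcast and Multicast with Directional Antennae: Integrality Gaps and Hardness of Approximation under a Power Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**

For minimum-energy multicast with omni-directional antennae, the flow model of Yuan, Bauer and Haugland has a continuous relaxation that comes very close to the optimum in experiments. They asked for an extension to directional antennae. We study identical nodes in the plane, with a fixed path-loss exponent $\alpha\ge2$, one steerable beam per node of adjustable width at least $2\pi/g$, and a floor on the power of a transmission.

If the floor is zero, the natural extension of the model has a constant integrality gap. If it is positive, the worst-case gap is $O(\log 2g)$ and $\Omega(\log g/\log\log g)$, and a randomized algorithm attains the upper bound. Unless $P=NP$, no other efficiently computable bound has a constant gap: with a positive floor and $g$ part of the input, minimum broadcast power is *NP*-hard to approximate within any constant factor. To prove this, we show that covering points in the plane by the fewest lines is *NP*-hard to approximate within any constant factor.

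*Key words:* Approximation, Broadcast, Directional antennae, Integer programming, Line cover, Minimum energy, Multicast

## 1 Introduction

This paper deals with minimum-energy multicast in planar wireless networks whose nodes carry directional antennae. A message held by a source is to be relayed to a set of destinations at the least total transmission power. The session is a broadcast when every other node is a destination.

For omni-directional antennae, the problem was introduced by Wieselthier et al. [26]. In the plane, with path-loss exponent at least two, constant approximation ratios are known for broadcast [2,9,24] and for multicast [25]. Yuan, Bauer and Haugland [28] addressed the task of certifying the quality of a given tree. Their multi-commodity flow model has a continuous relaxation that was within 2% of the optimum in most test groups where the optimum could be computed. In Remark 5 of [28], they proposed extending the model to directional antennae.

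A directional antenna concentrates power in a sector. We follow the antenna model of Wieselthier et al. [27]. Power is proportional to beamwidth, the beamwidth is at least $\theta_{\min}$, and a transmission uses at least a floor power $p_{\min}$. We call the resulting problem DMEMP, and call $g=2\pi/\theta_{\min}$ the antenna gain. Heuristics and an integer model for adaptive antennae are given in [15,27], and *NP*-hardness for several antenna types is shown in [23]. We know of no earlier worst-case analysis of a relaxation of DMEMP.

Our results on the integer programming approach are as follows. They hold in the plane for every fixed exponent $\alpha\ge2$.

- If $p_{\min}=0$, the natural extension of the model in [28] has an integrality gap bounded independently of $g$ and of the network size.
- If $p_{\min}>0$, the gap is $O(\log 2g)$, and a randomized polynomial-time algorithm achieves this ratio in expectation.
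- If $p_{\min}>0$, the gap can be $\Omega(\log g/\log\log g)$, even for broadcast.

The last result raises the question of whether a better model exists. Our main result says that an unbounded gap is inherent in the problem.

- If $p_{\min}>0$ and $g$ is part of the input, minimum broadcast power is *NP*-hard to approximate within any constant. Under a stronger complexity assumption, the ratio $(\log N)^c$ is excluded for some $c>0$, where $N$ is the number of nodes.
- The same two statements hold for *line cover*, the problem of covering $N$ points in the plane by the fewest lines.

Line cover was shown *NP*-hard by Megiddo and Tamir [20] in 1982, and *APX*-hard in [7,17]. The greedy algorithm has ratio $O(\log N)$. Kumar et al. [17] proved logarithmic hardness for abstract set systems in which two sets share at most one element, but did not realize these systems by lines. To our knowledge, the existence of a constant-factor approximation for line cover has remained open.

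Section 2 defines the problem. Section 3 presents the integer model and analyzes its relaxation. Hardness is proved in Section 4, and Section 5 concludes. The longer technical proofs are in the appendices.

## 2 Preliminaries

The network is a set $V$ of $N\ge 2$ distinct points in the plane, with source $s\in V$ and a nonempty destination set $D\subseteq V\setminus\{s\}$. The distance between $i$ and $j$ is $|ij|$. The exponent $\alpha\ge2$ is fixed, and constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on it.

A *sector* is a closed circular sector with arbitrary apex and orientation, radius $\rho$, and angle $\theta\in[\theta_{\min},2\pi]$. Its power is

$$\max\Big\{p_{\min},\ \frac{\theta}{2\pi}\rho^\alpha\Big\}. \tag{1}$$

Its convex hull has area at most $\theta\rho^2$. A *beam* is a sector whose apex is a node, and it links that node to all other nodes in the sector. DMEMP asks for at most one beam per node such that every destination is reachable from $s$ and the total power is minimum. The optimum is denoted by $P^*$.

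A beam of angle $\theta_{\min}$ is called *narrow*. A narrow beam links $i$ to $j$ at power

$$c_{ij}=\max\{p_{\min},|ij|^\alpha/g\}.$$

**Remark 1.** A fixed processing power per transmitter is modeled by replacing the maximum in (1) by a sum. This changes powers by a factor of at most two, so our theorems apply to that variant as well. □

The nodes inside a sector can do the work of the sector themselves.

**Proposition 1.** Let $Q$ be a set of at least two nodes in a sector of power $p$. Then $c_{ij}\le2^\alpha p$ for all $i,j\in Q$. Moreover, there are distinct $u,v\in Q$ and beams at $u$ and $v$, each of power at most $2^{\alpha+1}p$, such that the first contains $v$ and the two together contain $Q$.

*Proof.* The first claim follows from $|ij|\le2\rho$. Let $u,v$ realize the diameter $a$ of $Q$, and let $h$ be the largest distance from a node of $Q$ to the line $uv$. Comparing a triangle with the convex hull of the sector gives $ah\le2\theta\rho^2$.

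Every node of $Q$ projects onto the segment $uv$. Those projecting onto the half nearer to $v$ lie in a beam at $u$ of radius $a$ and angle at most $\max\{\theta_{\min},4h/a\}$. The others lie in the corresponding beam at $v$. Finally, $\theta_{\min}a^\alpha\le2^\alpha\theta\rho^\alpha$ and $(4h/a)a^\alpha\le8\theta\rho^2(2\rho)^{\alpha-2}=2^{\alpha+1}\theta\rho^\alpha$. □

## 3 An Integer Programming Approach

### 3.1 The model

Any beam at $i$ can be shrunk until its two sides and its arc pass through nodes, and then widened to $\theta_{\min}$ if necessary. It therefore suffices to consider a set $B_i$ of $O(N^3)$ candidate beams at $i$. For a beam $b$, let $p_b$ be its power and $R_b$ the set of nodes in it other than the apex. The variable $z_b$ selects $b$, and $x^d_{bj}$ is the flow for destination $d$ that $b$ delivers to $j\in R_b$.

$$\text{[DMEMP-IP]}\qquad P^*=\min\sum_b p_bz_b$$

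$$\text{s. t.}\quad\sum_{b\in B_i}\sum_{j\in R_b}x^d_{bj}-\sum_{b:\,i\in R_b}x^d_{bi}=\begin{cases}1&i=s\\-1&i=d\\0&\text{otherwise}\end{cases}\qquad\forall i\in V,\ d\in D, \tag{2}$$

$$\sum_{b\in B_i}z_b\le1\qquad\forall i\in V, \tag{3}$$

$$\sum_{j\in R_b}x^d_{bj}\le z_b\qquad\forall b,\ \forall d\in D, \tag{4}$$

$$x\ge0,\qquad z_b\in\{0,1\}\quad\forall b. \tag{5}$$

Let $P^{LP}$ be the value of the continuous relaxation. For omni-directional antennae, the sets $R_b$ at a node are nested, and eliminating the index $b$ from the flow gives the relaxation of [28]. Flow formulations on general hyperarcs are also standard in coded multicast [18].

By (2) and (4), every set $U\subseteq V\setminus\{s\}$ that meets $D$ satisfies

$$\sum_{i\notin U}\ \sum_{b\in B_i:\,R_b\cap U\ne\emptyset}z_b\ge1. \tag{6}$$

### 3.2 Rounding the relaxation

**Theorem 2.** A randomized polynomial-time algorithm finds a solution of DMEMP with expected power $O(\log 2g)\,P^{LP}$. If $p_{\min}=0$, the algorithm is deterministic and the power is $O(P^{LP})$.

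*Proof.* See Appendix A. □

The algorithm builds a backbone tree and covers the remaining destinations by sampling beams. Proposition 1 lets it replace the sampled beams by beams at distinct nodes. All pieces are then chained by narrow beams. The use of $\varepsilon$-nets for covering goes back to [8], and the chaining follows the treatment of traveling salesman tours under relaxed triangle inequalities [3,13].

**Remark 2.** Powers may be irrational. Rational approximations within a factor of two suffice for the algorithm. □

### 3.3 A nearly matching lower bound

**Theorem 3.** For $p_{\min}=1$ and every sufficiently large $g$, there is a broadcast instance with $P^*/P^{LP}=\Omega(\log g/\log\log g)$.

We adapt the digit rectangles of Pach and Tardos [21]. In their setting only prescribed rectangles may be chosen. Here every sector is available, which calls for a different covering argument and a perturbed placement.

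Let $L$ be even and $[L]=\{1,\dots,L\}$. A *pair* consists of two words $x=(x_1,\dots,x_{L+1})$ and $y=(y_0,\dots,y_L)$ over $[L]$. Let $\Gamma$ be the set of pairs with $x_i=y_i$ for at least $L/2$ indices $i\in[L]$.

For $0\le i\le L+1$, a *box of level $i$* is the set of pairs with prescribed values of $x_1,\dots,x_i$ and $y_i,\dots,y_L$. It is *diagonal* if $i\in[L]$ and the prescribed values satisfy $x_i=y_i$. There are $L^{L+1}$ diagonal boxes, and each member of $\Gamma$ lies in at least $L/2$ of them.

**Proposition 4.** Covering $\Gamma$ takes at least $L^{L+1}/7$ boxes, diagonal or not.

**Proposition 5.** For every sufficiently large even $L$, the pairs can be placed at distinct points of $[0,\Delta]\times[0,2]$, where $\Delta=L^{O(L)}$, with the following properties.

(a) Every diagonal box lies in a rectangle whose sides $h\le a\le\Delta$ satisfy $ha^{\alpha-1}=2^\alpha$.

(b) The pairs in any circular sector with $\theta\rho^\alpha\le2\pi$ can be covered by two boxes. No lower bound on $\theta$ is needed here.

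*Proof of Propositions 4 and 5.* See Appendix B. □

*Proof of Theorem 3.* Take the largest even $L$ with $(3\Delta)^\alpha\le g$. Then $L=\Omega(\log g/\log\log g)$, and narrow beams of radius at most $3\Delta$ have power one. The nodes are the points of $\Gamma$, the source $s=(0,-1)$, and one *feeder* node on $(0,1]\times\{-1\}$ for each diagonal box.

A beam of power $p\ge1$ can be cut into $\lceil p\rceil\le2p$ circular sectors as in Proposition 5(b). Its points in $\Gamma$ are thus covered by at most $4p$ boxes. Proposition 4 gives $P^*\ge L^{L+1}/28$.

For a fractional solution, let every point of $\Gamma$ select exactly $L/2$ diagonal boxes containing it. Let $Q_R$ be the set of points selecting the box $R$. Place an apex on the long axis of the rectangle in Proposition 5(a), at distance $a$ from the rectangle. Then $Q_R$ lies in a sector of radius $3a$ and angle $\max\{\theta_{\min},h/a\}$, whose power is $O(1)$.

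Give weight one to a narrow beam from $s$ through all feeders. If $|Q_R|\ge2$, give weight $2/L$ to each of the two beams of Proposition 1, and to a narrow beam from the feeder of $R$ to the node $u$ of that proposition. If $|Q_R|=1$, use only a narrow beam of weight $2/L$ from the feeder to that point.

Constraint (3) holds because each point of $\Gamma$ lies in exactly $L/2$ sets $Q_R$. Such a point receives $2/L$ units of flow through each box it selected, and feeders receive their flow directly from $s$. Hence $P^{LP}\le1+(2/L)L^{L+1}\,O(1)=O(L^L)$. □

## 4 Hardness of Approximation

### 4.1 Line cover and broadcast

For a finite set $S$ in the plane, let $\ell(S)$ be the least number of lines that cover $S$.

**Theorem 6.**

(a) For every constant $C$, given $K$ and a set $S$ of $N$ integer points with coordinates polynomial in $N$, it is *NP*-hard to distinguish $\ell(S)\le K$ from $\ell(S)>CK$.

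(b) There is $c>0$ such that $\ell(S)$ cannot be approximated within $(\log N)^c$ in polynomial time, unless every problem in *NP* has a bounded-error randomized algorithm with quasi-polynomial running time.

The proof takes up Sections 4.2 and 4.3. We first derive the consequence for DMEMP.

**Theorem 7.** Fix $\alpha\ge2$. Both statements of Theorem 6 hold with $\ell(S)$ replaced by the minimum broadcast power $P^*$ on the node set $S$, where $p_{\min}=1$ and $g$ is part of the input. In (a), $g$ is polynomial in $N$.

*Proof.* Multiply the coordinates of $S$ by $4N$, and let any point be the source. Take $g=\Delta^{\lceil\alpha\rceil}$, where $\Delta$ is the new diameter rounded up. Narrow beams of radius $\Delta$ then have power one. It suffices to show

$$\ell(S)\le P^*\le2\ell(S).$$

Three non-collinear nodes span a triangle of area at least $8N^2$. A beam containing them has $\rho\ge1$ and $\theta\rho^2\ge8N^2$, so its power exceeds $N\ge\ell(S)$. In a solution without such a beam, the nodes of each beam, apex included, lie on a line. These lines cover $S$, and every beam has power at least one. This proves the first inequality.

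For the second, partition $S\setminus\{s\}$ into at most $\ell(S)$ collinear sets, each ordered along its line. The source sends a narrow beam to the first node of the first set. In every set with more than one node, the first node sends a narrow beam through the set. The last node of each set sends a narrow beam to the first node of the next set, if there is one. No node transmits twice, and at most $2\ell(S)$ beams are used. □

**Corollary 8.** Unless $P=NP$, no lower bound computable in polynomial time is within a constant factor of $P^*$ on all planar broadcast instances with $p_{\min}=1$ and arbitrary gain.

### 4.2 Labeled grids

Let $H$ be an $r$-partite hypergraph with edge set $E$ and parts $V_1,\dots,V_r$, each of size $n$. Every edge has exactly one vertex in each part. Let $\tau(H)$ be the least size of a vertex cover, that is, of a set meeting all edges. We assume $r\ge3$ and $n\ge2$.

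In general, $H$ cannot be drawn with vertices as lines and edges as points. We instead represent each vertex by many lines and each edge by many points.

Let $X$ be a set of size $k$. A *grid line of direction $i$* in $X^r$ is obtained by fixing all coordinates except the $i$th. The one through $x$ is identified with $x_{-i}$, the list of its fixed coordinates. A *labeling* gives every grid line $l$ of direction $i$ a label $\lambda_i(l)\in V_i$. It defines the point set

$$\Pi=\{x\in X^r:(\lambda_1(x_{-1}),\dots,\lambda_r(x_{-r}))\in E\}.$$

Let $\ell_{\rm grid}(\Pi)$ be the least number of grid lines covering $\Pi$. On average a vertex labels $\mu=k^{r-1}/n$ lines.

The lines whose labels belong to a vertex cover of $H$ cover $\Pi$. The difficulty is the converse, since a cover of $\Pi$ may use only some of the lines with a given label. The next result shows that, under random labels, this freedom does not help.

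**Proposition 9.** Let $T=(nr)^3$ and $k=T^r$, and choose all labels independently and uniformly. With probability at least $2/3$,

$$\tau(H)-1\le\ell_{\rm grid}(\Pi)/\mu\le4\tau(H).$$

*Proof.* The expected number of lines labeled by a fixed minimum vertex cover is $\mu\tau(H)$. By Markov's inequality, the upper bound fails with probability at most $1/4$. For the lower bound, we remove the labels one direction at a time while passing to smaller parts of the grid.

*Blocks and assignments.* For $j=1,\dots,r$, partition $X$ into intervals of size $T^{r-j}$. A *block of stage $i$* is a product $I_1\times\dots\times I_i\times X^{r-i}$, where $I_j$ belongs to the $j$th partition. The whole grid is the block of stage zero. Each block of stage $i-1$ is partitioned by blocks of stage $i$.

In a block of stage $i\ge1$, every other side is at least $T$ times as long as the $i$th. Hence, if $m$ lines of direction $i$ meet the block, at most $m/T$ lines of each other direction do. Also, $m\ge T^2$.

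An *assignment* on a block gives a set $A(l)\subseteq V_j$ to each line $l$ meeting the block, where $j$ is the direction of $l$. It is *valid* if, at every point of the block, the $r$ sets on the lines through the point together form a vertex cover of $H$.

Consider a block of stage $i$, with sets given in all directions other than $i$. They determine a *forced set* $F(l)\subseteq V_i$ for each line $l$ of direction $i$. Namely, $v\in F(l)$ if, at some point of $l$ in the block, some edge containing $v$ is missed by the other $r-1$ sets. An assignment extending the given sets is valid exactly when $A(l)\supseteq F(l)$ for all these lines.

*The property required of the labels.* We claim that, with probability at least $11/12$,

$$\frac nm\,\big|\{l:\lambda_i(l)\in F(l)\}\big|\ \ge\ \frac1m\sum_l|F(l)|-\frac1r \tag{7}$$

holds for every $i\ge1$, every block of stage $i$, and every choice of sets in the other directions. Here $l$ ranges over the $m$ lines of direction $i$ meeting the block.

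For one fixed choice, $F$ does not depend on the labels. By Hoeffding's inequality, (7) fails with probability at most $\exp(-2m/(nr)^2)$. A block admits at most $2^{nrm/T}=2^{m/(nr)^2}$ choices. Its total failure probability is therefore at most $\exp(-m/(nr)^2)\le e^{-nrT}$. There are at most $rT^{r^2}\le re^{rT}$ blocks, and the claim follows.

*Removing the labels.* Assume (7), and let $\mathcal C$ be a set of grid lines covering $\Pi$. For a line $l$ of direction $j$, put

$$A_0(l)=\begin{cases}V_j&\text{if }l\in\mathcal C,\\V_j\setminus\{\lambda_j(l)\}&\text{otherwise.}\end{cases}$$

This assignment is valid on the whole grid. Indeed, an edge missed at $x$ would consist of the labels at $x$, and $x$ would be a point of $\Pi$ not covered by $\mathcal C$.

We construct, for $i=0,\dots,r$, a block of stage $i$ with a valid assignment $A$ that agrees with $A_0$ in all directions greater than $i$. We also require that the average over the block of

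$$\phi_i(x)=\sum_{j\le i}|A(x_{-j})|+n\sum_{j>i}\mathbf 1[x_{-j}\in\mathcal C]$$

is at most $|\mathcal C|/\mu+i/r$. For $i=0$, the assignment $A_0$ has these properties.

Given stage $i-1$, pass to a sub-block of stage $i$ on which the average of $\phi_{i-1}$ is no larger. On this sub-block, replace the sets in direction $i$ by the forced sets. The assignment remains valid.

The previous assignment was valid, so $F(l)\subseteq A_0(l)$. Thus $\lambda_i(l)\in F(l)$ implies $l\in\mathcal C$. By (7), the average of $|F(x_{-i})|$ exceeds that of $n\mathbf 1[x_{-i}\in\mathcal C]$ by at most $1/r$. This completes the step.

At stage $r$, some point has $\phi_r(x)\le|\mathcal C|/\mu+1$. The sets at that point form a vertex cover of size $\phi_r(x)$. □

The passage from a sparse random structure to a dense one is in the spirit of transference theorems such as [11], although the proof above uses none of them. For constant $r$, the transference results of Conlon, Fox and Zhao [10] allow the random labels to be replaced by explicit ones.

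**Proposition 10.** Fix $r\ge3$ and $\eta>0$. If $n$ is a sufficiently large prime, then a set $X$ and a labeling can be constructed deterministically, in time polynomial in $n$, such that

$$\tau(H)-\eta(rn+|E|)\le\ell_{\rm grid}(\Pi)/\mu\le2\tau(H).$$

*Proof.* See Appendix C. □

### 4.3 Completing the reduction

We now move the grid to the plane. Projections of high-dimensional grids were used for lower bounds on $\varepsilon$-nets for lines in [1,6].

**Proposition 11.** A set $\Pi\subseteq X^r$ of $N$ points can be mapped in polynomial time to a set $S$ of $N$ integer points in $[0,r^2N^3]^2$ such that

$$\ell_{\rm grid}(\Pi)/2\le\ell(S)\le\ell_{\rm grid}(\Pi).$$

*Proof.* Introduce variables $\xi_{i,a}$ for $1\le i\le r$ and $a\in X$, and map $x$ to $\sum_i\xi_{i,x_i}\cdot(1,i)$. Grid lines are mapped into lines. For two distinct points, the difference of the first coordinates of their images is a nonzero linear form.

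Let $x,y,z$ be distinct points not on a common grid line. Put $u_i=\xi_{i,y_i}-\xi_{i,x_i}$ and $v_i=\xi_{i,z_i}-\xi_{i,x_i}$. The images are collinear exactly when

$$\sum_{i<j}(j-i)(u_iv_j-u_jv_i)=0. \tag{8}$$

The left side is multilinear, and different summands have no monomial in common. We show that some summand is nonzero.

Call $i$ active if $(u_i,v_i)\ne(0,0)$. At least two indices are active. If $x_i,y_i,z_i$ are all distinct for some $i$, then $u_i,v_i$ are linearly independent, and any other active $j$ gives a nonzero summand. Otherwise, each active $(u_i,v_i)$ is a nonzero form times one of $(1,0)$, $(0,1)$ and $(1,1)$. Two different vectors occur, or else two of $x,y,z$ would coincide. The corresponding indices give a nonzero summand.

We thus have at most $N^3$ nonzero multilinear polynomials. Fix the variables one at a time, keeping all polynomials nonzero. Each polynomial excludes at most one value, so a value in $\{0,\dots,N^3\}$ is always available.

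In the resulting set, every line with at least three points comes from a grid line. Any other line can be replaced by two grid lines. □

The last ingredient is a standard consequence of the PCP theorem.

**Proposition 12.** There is $\kappa>0$ such that, for every integer $t\ge1$, a Boolean formula of size $m$ can be transformed in time $m^{O(t)}2^{2^{O(t)}}$ into a positive integer $M$ and an $r$-partite hypergraph $H$ with the following properties. We have $3\le r\le2^{O(t)}$, and $H$ has at most $C_tM$ vertices and at most $C_tM$ edges, where $C_t=2^{2^{O(t)}}$. If the formula is satisfiable, then $\tau(H)\le M$. Otherwise $\tau(H)\ge2^{\kappa t}M/3$.

*Proof.* See Appendix D. □

*Proof of Theorem 6.* (a) Fix $t$, apply Proposition 12, and let $\eta=1/((2r+1)C_t)$. Taking disjoint copies of $H$ and scaling $M$ accordingly, we may assume that $M$ is large. Add isolated vertices so that all parts have the same prime size $n\in[C_tM,2C_tM]$. Then $\eta(rn+|E|)\le M$.

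Propositions 10 and 11 produce $S$ in polynomial time. A satisfiable formula gives $\ell(S)\le2\mu M$. An unsatisfiable one gives $\ell(S)\ge(2^{\kappa t}/3-1)\mu M/2$. The ratio exceeds $C$ for a large enough constant $t$.

(b) Take $t=\lceil\log_2\log_2m\rceil$, pad the parts to a common size $n$, and use Proposition 9 in place of Proposition 10. Both $r$ and $\log n$ are polynomial in $\log m$. The grid has $(nr)^{3r^2}$ points, so the reduction takes quasi-polynomial time and $\log N\le(\log m)^{O(1)}$.

With probability at least $2/3$, we have $\ell(S)\le4\mu M$ in the satisfiable case and $\ell(S)\ge(2^{\kappa t}M/3-1)\mu/2$ in the other. The ratio is $\Omega((\log m)^\kappa)$. For a small enough $c>0$ and large $m$, this exceeds $(\log N)^c$. □

**Remark 3.** The positive floor and the unbounded gain are both essential in Theorem 7. Without either of them, Theorem 2 shows that $P^{LP}$ is within a constant factor of $P^*$. □

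## 5 Conclusions

The flow model of [28] extends to directional antennae. In the plane, for $\alpha\ge2$, its relaxation has a constant gap when there is no power floor. With a floor, the worst-case gap is logarithmic in the antenna gain, up to a factor of $\log\log g$. Unless $P=NP$, no efficiently computable bound has a gap that is constant over all gains.

Three questions remain open. The first is to remove the factor $\log\log g$. The second is whether line cover is hard to approximate within $\Omega(\log N)$. The third is how sharp the relaxation is on random networks, on which our lower bounds have no bearing.

## Appendix A

We prove Theorem 2. Let $z$ be optimal in the relaxation, and put $\rho_0=(gp_{\min})^{1/\alpha}$. Then $c_{ij}=\max\{\rho_0,|ij|\}^\alpha/g$. A beam $b$ of radius $\rho$ has $p_b\ge\max\{\rho_0,\rho\}^\alpha/g$.

If $p_{\min}>0$, partition the plane into square *cells* of side $\rho_0$. The number of cells met by $b$ is at most

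$$(2\rho/\rho_0+2)^2\le16\max\{1,\rho/\rho_0\}^\alpha\le16p_b/p_{\min}. \tag{9}$$

If $p_{\min}=0$, let every node be a cell by itself. In each cell containing nodes, choose one as its representative, with $s$ representing its own cell. The *terminals* are $s$ and the representatives of cells containing destinations.

*The backbone.* For a beam $b$, let $W_b$ be the set of representatives of the cells that contain its apex or a node of $R_b$. Its diameter is at most $2\rho+3\rho_0$. Let $T_b$ be a Euclidean minimum spanning tree of $W_b$. The squared edge lengths of such a tree sum to at most six times the squared diameter [2]. Since $\alpha\ge2$, this and (9) give

$$c(T_b)\le|W_b|p_{\min}+6(2\rho+3\rho_0)^\alpha/g=O(p_b).$$

Give each edge $e$ between representatives the value $\sum_{b:\,e\in T_b}z_b$. Applying (6) to unions of cells shows that every cut separating $s$ from a terminal has value at least one. So the undirected cut relaxation of the Steiner tree problem, with costs $c_{ij}$, has value $O(P^{LP})$. For any nonnegative costs, the algorithm of [14] finds a Steiner tree of at most twice this value. Call this tree $T$.

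If $p_{\min}=0$, then $T$ contains all destinations and the next step is skipped.

*Covering the destinations.* Draw each beam $b$ independently, a Poisson number of times with mean $\beta z_b$, where $\beta$ is a large constant times $\ln 2g$. The expected power drawn is $\beta P^{LP}$. For each cell that still contains an uncovered destination, add a disk of radius $\rho_0$ covering the cell. This disk has power $gp_{\min}$.

Consider a cell containing a destination, and let $Z$ be the total $z$-weight of the beams meeting it. By (6), each destination in the cell lies in beams of total weight at least one. In particular, $Z\ge1$. We claim that the expected power of the added disk is at most $Zp_{\min}$. This is clear if $Z>g$, so let $Z\le g$.

The set system whose elements are sectors, and whose ranges consist of the sectors containing a given point, has bounded VC-dimension. This is because $m$ sectors determine only $O(m^2)$ ranges. By the $\varepsilon$-net theorem [16], $O(Z\ln(2Z/\delta))$ independent samples from any distribution hit all ranges of measure at least $1/Z$, except with probability $\delta$.

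The number of draws meeting the cell is Poisson with mean $\beta Z$. It is at least $\beta Z/2$, except with probability $e^{-\beta/8}$. Given their number, these draws are independent with distribution $z/Z$. Taking $\delta=1/(2g)$, we find that a disk is added with probability at most $1/g$, which proves the claim.

By (9), the values $Zp_{\min}$ sum to at most $16P^{LP}$. We have thus covered $D$ by sectors of expected total power $O(\log 2g)P^{LP}$.

*Chaining.* Assign each destination outside $T$ to one sector containing it. This gives disjoint groups. Each nonempty group receives an *entry* and an *exit*:

- In a group of one node, that node is both.
- In a group of two, the entry sends a narrow beam to the exit.
- In a larger group, use the two beams of Proposition 1. The entry is $u$, and the exit is any node other than $u$ and $v$.

Once the entry has the message, so does the whole group, and the exit has not transmitted. If the sector has power $p$, the power used is $O(p)$, and the link from exit to entry also has cost $O(p)$. Each node of $T$ is its own entry and exit.

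Attach each group entry as a leaf to the representative of its cell. This costs $O(p_{\min})$ per group. Walk around the enlarged tree from $s$, listing nodes of even depth at their first visit and nodes of odd depth at their last. Every second step of the walk starts at odd depth, and a node is listed at one end of that step. Consecutive listed nodes are therefore joined by disjoint stretches of the walk, each of at most three steps.

For consecutive listed nodes, send a narrow beam from the exit of the first to the entry of the second. Along a path of at most four links, the direct cost is at most $4^{\alpha-1}$ times the sum of the link costs. The walk uses each tree edge twice. Hence the total power is at most a constant times $c(T)$ plus a constant times the power of the covering sectors. All destinations are reached, and no node uses more than one beam. □

## Appendix B

*Proof of Proposition 4.* Let $\mathcal F$ be a family of boxes. Put a token on each word of $[L]^L$. In round $i=1,\dots,L$, we permute the words, changing only their $i$th letters, and the tokens follow.

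A token that starts at $(y_1,\dots,y_L)$ and ends at $(x_1,\dots,x_L)$ makes the following move in round $i$:

$$(x_1,\dots,x_{i-1},y_i,\dots,y_L)\ \longrightarrow\ (x_1,\dots,x_i,y_{i+1},\dots,y_L).$$

The possible moves, including staying in place, correspond exactly to the boxes of level $i$. A move is *forbidden* if its box belongs to $\mathcal F$.

In round $i$, consider a class of $L$ words that differ only in letter $i$, and let $f$ be the number of forbidden moves within it.

- If $f\le L/3$, at least $L-2f\ge f$ words occur in no forbidden move. Swap each word at which staying is forbidden with a different one of these, and fix the rest. No forbidden move is made, and at most $2f$ tokens change their letter.
- If $f>L/3$, a random permutation makes $f/L$ forbidden moves on average. Choose one that makes no more. At most $L<3f$ tokens change their letter.

Call a token *blocked* if it makes a forbidden move. Also call it blocked if all $L$ choices of $y_0$ give a box of level $0$ in $\mathcal F$, or if all $L$ choices of $x_{L+1}$ give a box of level $L+1$ in $\mathcal F$. Starting words are distinct, and so are final words. Hence at most $|\mathcal F|/L$ tokens are blocked in total.

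There are at most $3|\mathcal F|$ letter changes, so at most $6|\mathcal F|/L$ tokens make more than $L/2$ of them. If $7|\mathcal F|/L<L^L$, some token is unblocked and makes at most $L/2$ changes. With suitable $y_0$ and $x_{L+1}$, it gives a member of $\Gamma$ that $\mathcal F$ does not cover. □

*Proof of Proposition 5.* Put $K=L^{11}$, $B=K^3$ and $\gamma=\alpha-1\ge1$. For integers $i$ and $j$, define the scales

$$a_i=B^{L+2-i},\qquad h_j=a_{j+2}^{-\gamma}.$$

Place the pair $(x,y)$ at

$$\Big(\sum_{i=1}^{L+1}\frac{x_i}{L}a_i,\ \ \sum_{j=0}^L\zeta_{j,y_j}h_j\Big),$$

with numbers $\zeta_{j,b}\in[0,1]$ to be chosen. Let $\Delta=2a_1$. A diagonal box of level $i$ lies in a rectangle with sides $2a_{i+1}$ and $2h_{i-1}=2a_{i+1}^{-\gamma}$. This proves (a).

A *type* $\omega$ consists of an index $j\in\{0,\dots,L\}$ and an unordered pair of distinct letters $b,b'$. Write $\delta_\omega=|\zeta_{j,b}-\zeta_{j,b'}|$ and $H_\omega=\delta_\omega h_j$. Let $\mathcal U=\{ma_i/L:1\le m<L,\ 1\le i\le L+1\}$. We require

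$$\delta_\omega\ge\frac1K,\qquad\left|\frac{H_\omega/u}{H_{\omega'}/u'}-1\right|\ge\frac1K\qquad\text{for all }\omega\ne\omega'\text{ and }u,u'\in\mathcal U. \tag{10}$$

Choose the $\zeta_{j,b}$ independently and uniformly. A condition of the first kind fails with probability at most $2/K$. For the second kind, fix all variables except one that occurs in $\omega$ but not in $\omega'$. Failure confines $\delta_\omega\le1$ to an interval of length at most $4/K$, and so has probability at most $8/K$. There are at most $L^3$ types, and $|\mathcal U|\le L^2$. Thus (10) can be satisfied for large $L$.

Consider two pairs, and let $d_x,d_y$ be the differences of their coordinates in the plane. If their $x$-words first differ at index $i$, then

$$|d_x|=(1+O(L/B))\,u\qquad\text{for some }u\in\mathcal U\text{ with }u\ge a_i/L. \tag{11}$$

If their $y$-words differ, the last differing index and its two letters define a type $\omega$, and

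$$|d_y|=(1+O(K/B))\,H_\omega. \tag{12}$$

In particular, the placement is injective.

To prove (b), let $Q$ be the set of pairs in the sector. If all have the same $x$-word, one box of level $L+1$ suffices. Otherwise, let $i$ be the first index at which their $x$-words do not all agree. By (11), $\rho\ge a_i/(4L)$. The sector therefore lies in a strip of width

$$w=\theta\rho\le2\pi(4L/a_i)^\gamma=2\pi(4L/B)^\gamma h_{i-1}\le(8\pi L/B)\,h_{i-1}\le1.$$

This strip contains two points with $|d_x|\ge B/(2L)$ and $|d_y|\le2$. Its slope $\sigma$ thus has $|\sigma|\le1$. Consequently, $|d_y-\sigma d_x|\le2w$ for any two members of $Q$.

Call two members *separated* if their $y$-words differ at some index $j\ge i-1$. For these, $|d_y|\ge h_{i-1}/(2K)$, so $2w/|d_y|=O(KL/B)=o(1/K)$. It follows that $d_x\ne0$, and (11) and (12) give

$$|\sigma|=(1+o(1/K))\,H_\omega/u.$$

By (10), any two separated members define the same type, say index $j$ with letters $b,b'$. Three pairwise separated members would have three different values of $y_j$ in $\{b,b'\}$, which is impossible.

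So $(y_{i-1},\dots,y_L)$ takes at most two values on $Q$, while $(x_1,\dots,x_{i-1})$ is constant. Two boxes of level $i-1$ cover $Q$. □

## Appendix C

We prove Proposition 10. For $f:X^{r-1}\to\mathbb R$, the cut norm is

$$\|f\|_\square=\max_{Y_1,\dots,Y_{r-1}\subseteq X^{r-2}}\Big|\mathbb E_y\,f(y)\prod_{j=1}^{r-1}\mathbf 1[y_{-j}\in Y_j]\Big|.$$

Let $x^0,x^1$ be independent and uniform in $X^r$. For an index $i$ and a binary vector $\omega=(\omega_j)_{j\ne i}$, write $x^\omega_{-i}=(x_j^{\omega_j})_{j\ne i}$. Nonnegative functions $\nu_1,\dots,\nu_r$ on $X^{r-1}$ are *$\delta$-pseudorandom* if the product of any subset of the $r2^{r-1}$ values $\nu_i(x^\omega_{-i})$ has expectation in $[1-\delta,1+\delta]$. This is the linear forms condition of [10].

We use the sparse weak regularity lemma and the counting lemma of [10, Section 2], specialized to the simplex. They are stated there for sequences with $\delta\to0$, which is equivalent to the following form.

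*For every $r$ and $\eta>0$, there are $\varepsilon\in(0,\eta]$ and $\delta\in(0,1]$ such that the following hold whenever $\nu_1,\dots,\nu_r$ are $\delta$-pseudorandom and $0\le f_i\le\nu_i$.*

*(i) For each $i$, there is $\tilde f_i:X^{r-1}\to[0,1]$ with $\|f_i-\tilde f_i\|_\square\le\varepsilon$.*

*(ii) For any such functions, $\big|\mathbb E_x\prod_if_i(x_{-i})-\mathbb E_x\prod_i\tilde f_i(x_{-i})\big|\le\eta$.*

*The labeling.* Identify each $V_i$ with the field $\mathbb F_n$. Put $h=r2^{r-1}+1$ and $X=\mathbb F_n^{r\times h}$. The $j$th coordinate of a grid point is then a matrix $(x_{j,i,t})_{i,t}$. As labels we use the generalized inner product of [5], on separate variables for each direction:

$$\lambda_i(x_{-i})=\sum_{t=1}^h\prod_{j\ne i}x_{j,i,t}.$$

Any nontrivial linear combination of the values $\lambda_i(x^\omega_{-i})$ is a sum of $h$ independent copies of a multilinear polynomial of degree $r-1$. This polynomial is nonzero, because different $(i,\omega)$ give different monomials.

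Choose a variable occurring in the polynomial. By the Schwartz–Zippel lemma, its coefficient vanishes with probability at most $r/n$. When the coefficient is nonzero, a nontrivial additive character of the polynomial averages to zero over this variable. Hence every nontrivial Fourier coefficient of the joint distribution of the $\lambda_i(x^\omega_{-i})$ has modulus at most $(r/n)^h$.

By Fourier inversion, any $m\le h-1$ of these labels take prescribed values with probability $n^{-m}(1+e)$, where $|e|\le n^m(r/n)^h\le r^h/n$. For $v\in V_i$, put $\nu_v=n\mathbf 1[\lambda_i=v]$. If $n\ge r^h/\delta$, then $\nu_{v_1},\dots,\nu_{v_r}$ are $\delta$-pseudorandom for every choice of $v_i\in V_i$.

In particular, $\mathbb E\nu_v\le2$, so each vertex labels at most $2\mu$ lines. This gives the upper bound.

*The lower bound.* Let $\mathcal C$ be a set of grid lines covering $\Pi$. For $v\in V_i$, define $f_v(l)=\nu_v(l)\mathbf 1[l\notin\mathcal C]$ on the lines of direction $i$. Using (i), choose one function $\tilde f_v$ for each vertex $v$.

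For an edge $(v_1,\dots,v_r)$, the product $\prod_if_{v_i}(x_{-i})$ is identically zero. By (ii), $\mathbb E_x\prod_i\tilde f_{v_i}(x_{-i})\le\eta$.

Choose $x\in X^r$ uniformly. Given $x$, select each vertex $v\in V_i$ independently with probability $1-\tilde f_v(x_{-i})$. Every edge is missed with probability at most $\eta$. Add one vertex from each missed edge to obtain a vertex cover. Since $|\mathbb Ef_v-\mathbb E\tilde f_v|\le\varepsilon\le\eta$, taking expectations gives

$$\tau(H)\le\sum_v(1-\mathbb Ef_v)+\eta rn+\eta|E|=\frac{|\mathcal C|}{\mu}+\eta(rn+|E|).\qquad\square$$

## Appendix D

We prove Proposition 12, following Lund and Yannakakis [19]. The PCP theorem and parallel repetition [4,12,22] give a constant $\kappa>0$ with the following property. In time $m^{O(t)}$, a formula can be transformed into

- a regular bipartite graph of degree $2^{O(t)}$, with sides $U$ and $W$;
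- alphabets $\Sigma_U$ and $\Sigma_W$ of sizes between $2$ and $2^{O(t)}$;
- a map $\pi_e:\Sigma_U\to\Sigma_W$ for each graph edge $e$.

An assignment of letters to $U\cup W$ satisfies $e=uw$ if $\pi_e$ maps the letter of $u$ to that of $w$. For a satisfiable formula, some assignment satisfies all edges. Otherwise, no assignment satisfies more than a fraction $4^{-\kappa t}$. (The usual biregular instance is made regular by duplicating vertices.)

Let $M=|U|+|W|$. Start with the vertex set $(U\times\Sigma_U)\cup(W\times\Sigma_W)$. For every $e=uw$ and $Z\subseteq\Sigma_W$, introduce the nonempty hyperedge

$$\{(u,a):\pi_e(a)\in Z\}\cup\{(w,b):b\notin Z\}.$$

A set meets all hyperedges of $e$ exactly when it contains some $(u,a)$ and $(w,b)$ with $\pi_e(a)=b$. Sufficiency is clear. For necessity, take $Z$ to be the set of letters chosen at $w$. A satisfiable formula therefore gives $\tau(H)\le M$.

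Suppose a vertex cover has size $GM$. By regularity, the two ends of a graph edge have $2G$ chosen letters in total on average. At least half of the edges thus have at most $4G$. Picking a chosen letter at random at every graph vertex satisfies each such edge with probability at least $1/(4G^2)$. For an unsatisfiable formula, this implies $1/(8G^2)\le4^{-\kappa t}$, and so $G\ge2^{\kappa t}/3$.

Finally, form one part for each letter of $\Sigma_U$ and one for each letter of $\Sigma_W$, so that $r=|\Sigma_U|+|\Sigma_W|$. A hyperedge meets each part at most once. Whenever it misses a part, add to that part a new vertex belonging only to this hyperedge. In a cover, such a vertex can be replaced by an original vertex of its hyperedge, so $\tau(H)$ does not change. The bounds on size and running time follow from the construction. □
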